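\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\iD}{\mathcal{D}}
\newcommand{\un}{\mathrm{un}}
\def\<{\langle}
\def\>{\rangle}

\begin{document}

\begin{center}
{\LARGE\bf The Smallest Bias of State Estimates\\[2mm] for Finite Quantum Systems}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\bf Abstract:} An estimate whose values are density matrices cannot be unbiased at every state. The smallest possible worst-case bias, measured in trace distance, is found for $n$ copies of a $k$-level system. With collective measurements it lies between $\lfloor k^2/4\rfloor/(\sqrt n+k)^2$ and $\lfloor k^2/4\rfloor/n$. It has the order $\min\{1,k^3/n\}$ when the copies are measured one by one adaptively, and general separable measurements give the same order. When the measurement of each copy is fixed in advance, the order is $\min\{1,\sqrt{k^3/n}\}$ for $k\ge3$, but $1/n$ for a qubit. These orders hold with absolute constants, without logarithmic factors.
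\end{quote}

\section{Introduction}

Two things are commonly expected from an estimate of a quantum state: it should be a state, and it should be correct on average. Petz, Hangos and Magyar \cite{PHM} started from an unbiased estimate which need not be positive. They projected it onto the state space and proved that the resulting bias tends to 0, without giving a rate. Schwemmer et al.\ \cite{Sch} showed that positivity always forces some bias, and that the effect matters in experiments. The question treated here is how large this bias has to be.

The error of a single estimate is well understood. A small constant error in trace distance takes about $k^2$ copies with collective measurements \cite{Haah,OW} and about $k^3$ copies with single-copy measurements \cite{Chen}; see \cite{KLMR,NZ} for the intermediate cases. These lower bounds do not apply to the bias, since large errors may cancel in the mean. In a classical system one observation gives an unbiased probability vector, whatever the dimension is. The lower bounds for cloning of mixed states \cite{FGSS} concern the joint state of all the outputs, which is again a stronger requirement. For pure states the optimal bias follows from \cite{BM}, and collective upper bounds can be read off from \cite{PSW,PSTW}.

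We obtain matching upper and lower bounds over the whole state space:
\begin{center}
\begin{tabular}{lll}
measurement & smallest worst-case bias & \\ \hline
collective & $\sim\lfloor k^2/4\rfloor/n$ as $n/k^2\to\infty$ & Theorem \ref{T:col}\\
adaptive or separable & $\asymp\min\{1,k^3/n\}$ & Theorems \ref{T:ad}, \ref{T:sep}\\
fixed, $k\ge3$ & $\asymp\min\{1,\sqrt{k^3/n}\}$ & Theorem \ref{T:fix}\\
fixed, $k=2$ & $\asymp 1/n$ & Proposition \ref{P:qubit}
\end{tabular}
\end{center}
Here $\asymp$ means equality up to absolute constant factors. If a new system is prepared according to the estimate, then its state is the mean of the estimate. So, at a small constant accuracy, reproducing \emph{one} copy of an unknown state from classical data takes the same order of samples as learning the whole density matrix. The main new tool is the change of measure in Lemma \ref{L:main}.

\section{Schemes and their bias}

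Let $k\ge2$ and let $\iD_k$ be the set of $k\times k$ density matrices. A {\bf scheme} consists of a POVM $M$ on $(\CC^k)^{\otimes n}$ and an estimate $\Phi$ which maps the outcomes into $\iD_k$. We write $\E_\rho$ for the expectation in the state $\rho^{\otimes n}$. The {\bf bias} is
$$
b(\rho)=\tfrac12\|\E_\rho\Phi-\rho\|_1 .
$$
If the spectrum of a self-adjoint $H$ lies in an interval of length 1, then
\begin{equation}\label{E:test}
|\E_\rho\Tr H\Phi-\Tr H\rho|\le b(\rho).
\end{equation}

Four classes of measurements are considered.
\begin{itemize}
\item[(i)] {\bf Fixed:} $M=M_1\otimes\dots\otimes M_n$ with POVMs $M_i$ on $\CC^k$. Random settings are allowed if they are independent from copy to copy.
\item[(ii)] {\bf Adaptive:} the POVM applied to a copy may depend on the earlier outcomes and on common random choices.
\item[(iii)] {\bf Separable:} $M$ is a coarse graining of a POVM of the form $M_1(x)\otimes\dots\otimes M_n(x)\,\mu(dx)$ with positive matrices $M_i(x)$.
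\item[(iv)] {\bf Collective:} $M$ is arbitrary.
\end{itemize}
The infimum of $\sup_{\rho\in\iD_k}b(\rho)$ over the schemes of a class is denoted by $B$ with a superscript. Each class is contained in the next one, hence
$$
B^{\rm col}(n,k)\le B^{\rm sep}(n,k)\le B^{\rm ad}(n,k)\le B^{\rm fix}(n,k)\le1 .
$$

The letters $c,C$ denote positive absolute constants which may change from line to line. The operator norm is $\|\cdot\|$, and $X=X_+-X_-$ is the decomposition into positive and negative parts. A $1/4$-net of the unit sphere of $\CC^d$ gives a set $\mathcal N_d$ of at most $81^d$ unit vectors such that
\begin{equation}\label{E:net}
\|X\|\le2\max_{\psi\in\mathcal N_d}|\<\psi,X\psi\>|\qquad(X=X^*).
\end{equation}

An {\bf unconstrained estimate} $\Phi^\un$ takes self-adjoint values of trace 1. As in \cite{PHM}, the corresponding {\bf constrained estimate} is the nearest density matrix in Hilbert--Schmidt distance.

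\begin{lem}\label{L:proj}
If $\E_\rho\Phi^\un=\rho$, then the constrained estimate has $b(\rho)\le\E_\rho\Tr\Phi^\un_-$.
\end{lem}

\begin{proof}
The constrained estimate is $\Phi=(\Phi^\un-hI)_+$, where $h\ge0$ makes the trace equal to 1; see \cite[Section 3]{PHM}. The difference $\Phi-\Phi^\un$ is traceless and its positive part is $\Phi^\un_-$. Hence $\frac12\|\Phi-\Phi^\un\|_1=\Tr\Phi^\un_-$, and we take expectations.
\end{proof}

\begin{example}\label{X:unif}
Let $du$ be the uniform distribution on the unit sphere of $\CC^k$. For every matrix $W$,
\begin{equation}\label{E:inv}
k\int\<u,Wu\>\big((k+1)uu^*-I\big)\,du=W .
\end{equation}
Measure each copy by the POVM $k\,uu^*du$, and let $\Phi^\un$ be the average of $(k+1)uu^*-I$ over the outcomes, as in \cite{GKKT}. It is unbiased, and $\E_\rho\Tr(\Phi^\un-\rho)^2\le(k^2+k-1)/n$. Since $\Tr\Phi^\un_-\le\frac12\|\Phi^\un-\rho\|_1$, Lemma \ref{L:proj} and the Schwarz inequality give
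\begin{equation}\label{E:fixup}
B^{\rm fix}(n,k)\le\sqrt{k^3/n}.
\end{equation}
\end{example}

\section{Collective estimate}

The irreducible components of $U\mapsto U^{\otimes n}$ are labelled by the partitions $\lambda=(\lambda_1\ge\dots\ge\lambda_k\ge0)$ of $n$. Let $D_\lambda$ be the dimension of the irreducible representation and $\Pi_\lambda$ the isotypic projection. Let $p_\lambda$ project onto the highest weight vectors of weight $\lambda$, and put
$$
F_\lambda(U)=D_\lambda\,U^{\otimes n}p_\lambda(U^*)^{\otimes n}.
$$
By Schur's lemma the Haar integral of $F_\lambda$ is $\Pi_\lambda$. So $F_\lambda(U)\,dU$ is a POVM with outcomes $(\lambda,U)$. {\bf Keyl's estimate} \cite{Keyl} is $\Phi=U\Diag(\lambda/n)U^*$.

\begin{thm}\label{T:col}
Let $1\le r\le k$ and $s=\min\{r,\lfloor k/2\rfloor\}$. Keyl's estimate has $b(\rho)\le s(k-s)/n$ at every state of rank at most $r$. Every scheme has
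$$
b(\rho)\ge\frac{s(k-s)}{n+2s\sqrt n+sk}
$$
at some state of rank $s$. In particular,
\begin{equation}\label{E:col}
\frac{\lfloor k^2/4\rfloor}{(\sqrt n+k)^2}\le B^{\rm col}(n,k)\le\frac{\lfloor k^2/4\rfloor}{n}.
\end{equation}
\end{thm}

\begin{proof}
For a $k\times k$ matrix $A$ let $T(A)$ be the sum of its $n$ copies acting on the tensor factors, and put $a=U^*AU$. For the matrix units we have $T(E_{ii})p_\lambda=\lambda_ip_\lambda$, and $T(E_{ji})p_\lambda=0=p_\lambda T(E_{ij})$ if $i>j$. Therefore
\begin{equation}\label{E:hw}
T(a)p_\lambda=\sum_i\lambda_ia_{ii}\,p_\lambda+\sum_{i>j}a_{ij}\,[T(E_{ij}),p_\lambda].
\end{equation}
For skew-adjoint $X$ let $\partial_Xf(U)$ be the derivative of $f(Ue^{tX})$ at $t=0$, and extend this complex linearly in $X$. Then (\ref{E:hw}) reads
$$
T(A)F_\lambda=\sum_i\lambda_ia_{ii}F_\lambda+\sum_{i>j}a_{ij}\,\partial_{E_{ij}}F_\lambda .
$$
We integrate by parts, using $\partial_{E_{ij}}a_{ij}=a_{ii}-a_{jj}$. Then we take the trace against $\rho^{\otimes n}$ and sum over $\lambda$. Since $A$ is arbitrary, the result is
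\begin{equation}\label{E:debias}
\rho=\E_\rho\Phi+\frac1n\E_\rho\,UGU^*,\qquad G=\sum_{i>j}(E_{jj}-E_{ii}).
\end{equation}
The eigenvalues of $G$ are $k+1-2j$, so $\frac12\|G\|_1=\lfloor k^2/4\rfloor$.

If the rank of $\rho$ is at most $r\le k/2$, then only partitions with at most $r$ nonzero parts occur. For these the commutators with $j>r$ vanish in (\ref{E:hw}), and the corresponding terms may be omitted from $G$. The negative eigenvalues of the new $G$ are $k-r$ copies of $-r$, so $\frac12\|G\|_1=r(k-r)$. This proves the upper bounds.

For the lower bound let $P$ be a Haar random projection of rank $s$. The average of $P^{\otimes n}$ commutes with the permutations and with all $U^{\otimes n}$. Schur--Weyl duality and the hook-content formula give
$$
\int P^{\otimes n}dP=\sum_\lambda c_\lambda\Pi_\lambda,\qquad c_\lambda=\prod_{(i,j)\in\lambda}\frac{s+j-i}{k+j-i}.
$$
The same holds for $n+1$ factors. The diagrams occurring in the range of $\Pi_\lambda\otimes I$ arise from $\lambda$ by adding a box $(i,j)$, and this box has $-k<j-i\le\lambda_1$. Consequently
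$$
\int P^{\otimes n}\otimes(I-P)\,dP\ \ge\ \sum_\lambda c_\lambda\,\frac{k-s}{k+\lambda_1}\,\Pi_\lambda\otimes I .
$$
Take the trace against the positive operator $s^{-n}\int M(dx)\otimes\Phi(x)$. By (\ref{E:test}),
$$
\int b(P/s)\,dP\ \ge\ \sum_\lambda q_\lambda\,\frac{k-s}{k+\lambda_1},\qquad q_\lambda=\Tr\Pi_\lambda(P/s)^{\otimes n}.
$$
Here $q$ is the Schur--Weyl distribution of the maximally mixed $s$-level state. O'Donnell and Wright \cite{OW} proved that $\sum_\lambda q_\lambda\lambda_1\le n/s+2\sqrt n$. Jensen's inequality completes the proof.
\end{proof}

Identity (\ref{E:debias}) is a form of the debiasing of Keyl's estimate due to Pelecanos, Spilecki and Wright \cite{PSW}; the derivation is included for completeness. Their corrected estimate need not be positive. The theorem shows that no positive estimate improves the leading term of the worst-case bias. For $k\ge4$ the hardest states have about half rank, and are not the pure ones.

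\section{Adaptive estimate}

By Lemma \ref{L:proj} we need an unbiased estimate which is very precise where $\rho$ is small. This is achieved by a filter that suppresses the large eigenvalues of a preliminary guess. Below, $\omega+t$ stands for $\omega+tI$.

\begin{example}\label{X:filter}
Let $\omega\in\iD_k$, $t>0$ and $S=\omega+t$. The {\bf filtered measurement} with parameters $(\omega,t)$ has the elements
$$
kt\,S^{-1/2}uu^*S^{-1/2}\,du
$$
and one more element $I-tS^{-1}\ge0$. Set $\zeta=((k+1)uu^*-I)/t$ at the outcome $u$, and $\zeta=0$ at the extra outcome. By (\ref{E:inv}) the mean of $\zeta$ is $S^{-1/2}\rho S^{-1/2}$. If $\bar\zeta$ is the average over $N$ copies, then $Y=S^{1/2}\bar\zeta S^{1/2}$ has mean $\rho$. We call $F=S^{-1/2}(Y-\rho)S^{-1/2}$ the {\bf relative error} of $Y$.
\end{example}

\begin{lem}\label{L:filter}
Assume that $\rho\le\kappa S$ with $\kappa\ge1$, and that $Nt\ge k^2$. Then for every $p\ge1$
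$$
(\E_\rho\|F\|^p)^{1/p}\le C_p\sqrt{\kappa k^2/(Nt)},
$$
where $C_p$ depends only on $p$.
\end{lem}

\begin{proof}
The density of the outcome $u$ with respect to $du$ is at most $kt\kappa$. For a unit vector $\psi$ we have $\int|\<\psi,u\>|^{2l}du=l!/(k(k+1)\cdots(k+l-1))$. Hence
$$
\E_\rho|\<\psi,\zeta\psi\>|^l\le2k\kappa\,l!\,t^{1-l}\qquad(l\ge2).
$$
By Bernstein's inequality \cite[Theorem 2.10]{BLM},
$$
|\<\psi,F\psi\>|\le\sqrt{\frac{8k\kappa z}{Nt}}+\frac{z}{Nt}
$$
with probability at least $1-2e^{-z}$. Take $z=5k+y$ and use (\ref{E:net}). For every $y\ge0$ we get $\|F\|\le C(1+y)\sqrt{\kappa k^2/(Nt)}$ with probability at least $1-2e^{-y}$.
\end{proof}

\begin{thm}\label{T:ad}
For all $n\ge1$ and $k\ge2$ we have $B^{\rm ad}(n,k)\le Ck^3/n$.
\end{thm}

\begin{proof}
We may assume $n\ge28k^3$. Let $\eta_j=2^{1-j}$, and choose $\ell$ such that $\eta:=\eta_\ell$ satisfies $14k^2/n\le\eta<28k^2/n$. Then $\eta\le1/k$. Put
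$$
n_j=\big\lceil k^2(\eta\eta_j)^{-1/2}\big\rceil\qquad(0\le j\le\ell).
$$
We have $2\sum_jn_j\le14k^2/\eta\le n$ and $k^2/(n_j\eta_j)\le(\eta/\eta_j)^{1/2}\le1$. The scheme makes two passes through these levels.

\medskip
{\bf The first pass.} Call a state $\omega$ $t$-good if $\pm(\omega-\rho)\le\frac12(\rho+t)$, that is,
\begin{equation}\label{E:good}
\tfrac12(\rho+t)\le\omega+t\le\tfrac32(\rho+t).
\end{equation}
The property is preserved when $t$ increases, and every state is $\eta_0$-good.

Start from $\omega_0=I/k$. For $j=0,\dots,\ell-1$ apply Example \ref{X:filter} with parameters $(\omega_j,\eta_j)$ to $n_j$ new copies, and let $Y_j$ be the result. Define
$$
\mathcal C_j=\{\omega\in\iD_k:\ \pm(\omega-Y_j)\le\tfrac1{12}(\omega_j+\eta_j)\}.
$$
Let $\omega_{j+1}$ be the element of $\mathcal C_0\cap\dots\cap\mathcal C_j$ with the smallest Hilbert--Schmidt norm. If the intersection is empty, let $\omega_{j+1}=\omega_j$.

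Suppose that $\omega_j$ is $\eta_j$-good and $\rho\in\mathcal C_j$. Then every $\omega\in\mathcal C_j$ is $\eta_{j+1}$-good, because
$$
\pm(\omega-\rho)\le\tfrac16(\omega_j+\eta_j)\le\tfrac14(\rho+\eta_j)\le\tfrac12(\rho+\eta_{j+1}).
$$
Let $j_*$ be the first $j$ with $\rho\notin\mathcal C_j$, or $\ell$ if there is none, and put $\tau=\eta_{j_*}$. By induction $\omega_j$ is $\eta_j$-good for $j\le j_*$. The final guess $\omega:=\omega_\ell$ lies in every $\mathcal C_j$ with $j<j_*$, so it is $\tau$-good.

On the event $j_*\ge j$, Lemma \ref{L:filter} applies at level $j$ with $\kappa=2$. With $p=20$, Markov's inequality gives $\Prob(j_*=j)\le C(\eta/\eta_j)^5$. Therefore
\begin{equation}\label{E:tau}
\E_\rho(\tau/\eta)^4\le C .
\end{equation}

{\bf The second pass.} For $j=0,\dots,\ell$ apply Example \ref{X:filter} with parameters $(\omega,\eta_j)$ to $n_j$ new copies. Let $X_j$ be the result and $F_j$ its relative error. By (\ref{E:good}), Lemma \ref{L:filter} holds conditionally on the first pass with $\kappa=2\tau/\eta$. So the conditional $L^8$ norm of $\|F_j\|$ is at most $C(\tau/\eta)^{1/2}(\eta/\eta_j)^{1/4}$. Minkowski's inequality and (\ref{E:tau}) give
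\begin{equation}\label{E:xi}
\E_\rho\,\xi^8\le C,\qquad\text{where}\quad\xi=\sum_{j=0}^\ell(\eta_j/\eta)^{1/8}\|F_j\| .
\end{equation}

For $j\le\ell$ let $P_j$ be the spectral projection of $\omega$ for the interval $(\eta_j,\infty)$, and let $P_{\ell+1}=I$. Note that $P_0=0$. Define
$$
X=\sum_{j=0}^\ell(P_{j+1}X_jP_{j+1}-P_jX_jP_j),\qquad\Phi^\un=X+(1-\Tr X)\,\omega .
$$
Given the first pass, the mean of $X$ telescopes to $\rho$. Hence $\Phi^\un$ is an unbiased unconstrained estimate.

\medskip
{\bf The negative part.} Put $Q_j=P_{j+1}-P_j$. The $j$th term of $X-\rho$ is
$$
Q_j(X_j-\rho)P_{j+1}+P_j(X_j-\rho)Q_j .
$$
Let $t\ge\eta$. On the range of $P_{j+1}$ we have $\omega+\eta_j\le3(\omega+t)$. On the range of $Q_j$ we also have $\omega+\eta_j\le2\eta_j\le2(\eta_j/t)(\omega+t)$. So the $j$th term, multiplied on both sides by $(\omega+t)^{-1/2}$, has norm at most
$$
6\|F_j\|\min\{1,\sqrt{\eta_j/t}\}\le6\|F_j\|(\eta_j/t)^{1/8}.
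$$
With $e(t)=6\xi(\eta/t)^{1/8}$ we conclude that $\pm(X-\rho)\le e(t)(\omega+t)$ for all $t\ge\eta$. The choice $t=1/k$ gives $|\Tr X-1|\le2e(1/k)$, and thus
\begin{equation}\label{E:low}
\Phi^\un\ge\rho-3e(t)(\omega+t)\qquad(\eta\le t\le1/k).
\end{equation}

Let $t_*=\max\{\tau,(36\xi)^8\eta\}$, so that $e(t_*)\le1/6$. If $t_*\le1/k$, then (\ref{E:low}) and (\ref{E:good}) give $\Phi^\un\ge-t_*I$. If $t_*>1/k$, then (\ref{E:low}) with $t=1/k$ gives
$$
\Tr\Phi^\un_-\le6e(1/k)\le(kt_*)^{1/8}\le kt_* .
$$
In both cases $\Tr\Phi^\un_-\le kt_*$. By (\ref{E:tau}) and (\ref{E:xi}) we have $\E_\rho t_*\le C\eta$. Lemma \ref{L:proj} bounds the bias of the constrained estimate by $Ck\eta\le Ck^3/n$.
\end{proof}

Refining a guess scale by scale is an idea from adaptive tomography in fidelity \cite{Chen,FO}. The second pass is added here to obtain exact unbiasedness before the projection. The filter and the unequal sample sizes avoid the logarithmic factors of those works.

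\section{Limits of separable measurements}

A separable scheme can be refined without changing $\E_\rho\Phi$. We diagonalize the matrices $M_i(x)$, and we replace $\Phi(x)$ by a random eigenprojection, chosen with probability equal to the eigenvalue. After enlarging the outcome $x$, we may assume that $\Phi(x)=\phi(x)\phi(x)^*$ and that the density of $x$ with respect to $\mu$ is
\begin{equation}\label{E:lik}
L_\rho(x)=\prod_{i=1}^n\<u_i,\rho u_i\>,
\end{equation}
where $\phi(x)$ and $u_i=u_i(x)$ are unit vectors. For a fixed measurement the factors are refined separately, so the $u_i$ are independent.

The difficult states have a block of small weight. Let $d=\lfloor k/2\rfloor$ and $s=k-d$. Let $Q$ be a projection of rank $d$, let $P=I-Q$, and let $0<\delta\le1/2$. For a positive definite operator $A$ on the range of $Q$ put
$$
R_A=\frac1sP+\frac\delta dA,\qquad\rho_A=\frac{R_A}{\Tr R_A}.
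$$
We write $\E_A$ and $L_A$ for the expectation and the density at $\rho_A$. Define
$$
Z=\Tr Q\Phi,\qquad f_i=\Big(\frac{\delta}{d\,\<u_i,R_Au_i\>}\Big)^{1/2}Qu_i,\qquad J_A=\sum_{i=1}^n|f_i|^2f_if_i^* .
$$
The matrix $J_A$ measures the information collected about the rows of the block. The next lemma shows that a small bias forces it to be large. The weight $Z$ is needed, since an estimate might put mass into the block only at rare and unusually informative outcomes.

\begin{lem}\label{L:main}
There are absolute constants $c_0>0$ and $d_0$ with the following property. If $d\ge d_0$ and a separable scheme has $b(\rho)\le\delta/200$ for all $\rho\in\iD_k$, then there is an $A$ with $Q/2\le A\le3Q/2$ such that
$$
\E_AZ\ge\delta/5\qquad\text{and}\qquad\E_A\big(Z\|J_A\|\big)\ge c_0d^2\,\E_AZ .
$$
\end{lem}

\begin{proof}
Identify the range of $Q$ with $\CC^d$, and write $Q\phi=\sqrt Z\,v$ with a unit vector $v=v(x)\in\CC^d$. For every $A$, (\ref{E:test}) gives
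\begin{equation}\label{E:Z}
\E_AZ\le\delta\,\Tr A/d+\delta/200 .
\end{equation}

{\bf A prior distribution.} Let $\pi(H)$ be the Gaussian probability density on the self-adjoint $d\times d$ matrices which is proportional to $\exp(-\frac{25}2d\Tr H^2)$. As $d\to\infty$, we have $\|H\|\to2/5$, $\Tr H^2/d\to1/25$ and $\Tr H/d\to0$ in probability \cite{AGZ}. For large $d$ the set
$$
\mathcal G=\{H:\ \|H\|\le1/2,\ \Tr(H+H^2)\ge d/30\}
$$
therefore has probability at least $1/2$.

Let $H\in\mathcal G$ and $A=Q+H$. Then $1\le\Tr R_A\le2$, so $\Tr Q\rho_A\ge\delta/4$ and $\Tr H\rho_A\ge\delta/60$. By (\ref{E:test}) and (\ref{E:Z}),
$$
\delta/5\le\E_AZ\le2\delta,\qquad\E_A\big(Z\<v,Hv\>\big)\ge\delta/100 .
$$
Let $\nu$ be the probability measure
$$
\nu(dH,dx)=\frac1m\,1_{\mathcal G}(H)\,\pi(H)\,Z(x)\,L_{Q+H}(x)\,dH\,\mu(dx).
$$
The normalizing constant satisfies $m\ge\delta/10$, and
\begin{equation}\label{E:corr}
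\E_\nu\<v,Hv\>\ge a:=1/200 .
\end{equation}

{\bf A second prior distribution.} Put $\gamma=d/6400$ and $\alpha=a/\gamma=32/d$. We assume $d$ so large that $a+\alpha\le1/4$. Let $\varphi(w)$ be the standard complex Gaussian density on $\CC^d$, proportional to $e^{-|w|^2}$. For a pair $(H',w)$ set
$$
A'=Q+H'+\alpha(ww^*-Q),
$$
and define
$$
m'=\int_{A'>0}\pi(H')\,\varphi(w)\,Z(x)\,L_{A'}(x)\,dH'\,dw\,\mu(dx).
$$
Under $\pi\otimes\varphi$ the variable $\Tr A'/d$ has mean 1 and variance at most 1. So (\ref{E:Z}) gives $m'\le3\delta\le30m$.

\medskip
{\bf Comparison of the two.} For each fixed $x$ we translate the variables in this integral:
$$
H'=H-a\,vv^*,\qquad w=g+\sqrt\gamma\,v .
$$
With $A=Q+H$ we then have $A'=A+\Delta$, where
$$
\Delta=\alpha ww^*-a\,vv^*-\alpha Q=\alpha\big(gg^*-Q+\sqrt\gamma\,(gv^*+vg^*)\big).
$$
If $H\in\mathcal G$, the first expression gives $\Delta\ge-Q/4\ge-A/2$, so $A'>0$. The second one shows that $\Delta$ has mean zero when $g$ has the density $\varphi$. Restrict the integral to $H\in\mathcal G$ and apply Jensen's inequality. With $(H,x)$ distributed according to $\nu$ and an independent Gaussian $g$, we get
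\begin{equation}\label{E:jensen}
\log30\ \ge\ \E\log\frac{\pi(H')}{\pi(H)}+\E\log\frac{\varphi(w)}{\varphi(g)}+\E\log\frac{L_{A'}(x)}{L_A(x)} .
\end{equation}

The first term equals $25d\,(a\,\E_\nu\<v,Hv\>-a^2/2)$, which is at least $d/3200$ by (\ref{E:corr}). The second term equals $-\gamma=-d/6400$. For the third term, (\ref{E:lik}) gives
$$
\frac{L_{A'}}{L_A}=(1+y_0)^{-n}\prod_{i=1}^n(1+y_i),\qquad y_0=\frac{\delta\Tr\Delta}{d\Tr R_A},\quad y_i=\<f_i,\Delta f_i\> .
$$
All these variables are at least $-1/2$, and they have mean zero given $(H,x)$. By concavity $\E_g\log(1+y_0)\le0$. The variance of the squared modulus of a shifted complex Gaussian gives
$$
\E_g\,y_i^2=\alpha^2\big(|f_i|^4+2\gamma|f_i|^2|\<f_i,v\>|^2\big)\qquad(1\le i\le n).
$$
Since $\log(1+y)\ge y-y^2$ for $y\ge-1/2$, it follows that
$$
\E_g\log\frac{L_{A'}}{L_A}\ge-\alpha^2\big(\Tr J_A+2\gamma\<v,J_Av\>\big)\ge-\frac{2048}d\|J_A\| .
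$$
Now (\ref{E:jensen}) becomes
$$
\frac{2048}{d}\,\E_\nu\|J_{Q+H}\|\ge\frac d{6400}-\log30 .
$$
For large $d$ this gives $\E_\nu\|J_{Q+H}\|\ge c_0d^2$. The same inequality holds conditionally on some $H\in\mathcal G$, which is the assertion.
\end{proof}

Adding a random rank one term to a Gaussian matrix is familiar from query lower bounds for eigenvectors \cite{SER}. Moving the mean of a Gaussian vector in a data-dependent direction is the PAC-Bayesian device of \cite{CG}. In the proof above the two translations cancel in the mean. The likelihood therefore enters only in second order, however the vectors $u_i$ depend on each other.

\begin{thm}\label{T:sep}
For all $n\ge1$ and $k\ge2$,
$$
c\min\{1,k^3/n\}\le B^{\rm sep}(n,k)\le B^{\rm ad}(n,k)\le C\min\{1,k^3/n\}.
$$
\end{thm}

\begin{proof}
Only the lower bound remains. For $k$ below any absolute constant it follows from (\ref{E:col}), so let $k$ be large. Suppose that $b(\rho)\le\delta/200$ for all $\rho$, and take $A$ from Lemma \ref{L:main}.

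Since $A\ge Q/2$, we have $|f_i|^2\le2$. Hence $J_A\le2K$ with $K=\sum_if_if_i^*$. Let $\psi$ be a unit vector in the range of $Q$. As $e^{z/2}\le1+z$ on $[0,2]$,
$$
e^{\<\psi,K\psi\>/2}\le\prod_i\big(1+|\<f_i,\psi\>|^2\big)=\Big(1+\frac{\delta}{d\Tr R_A}\Big)^n\,\frac{L_{A+\psi\psi^*}}{L_A}.
$$
By (\ref{E:Z}) we have $\E_{A+\psi\psi^*}Z\le3\delta\le15\,\E_AZ$. Summing over the net in (\ref{E:net}), we obtain
$$
\E_A\big(Ze^{\|K\|/4}\big)\le15\cdot81^d\,e^{n\delta/d}\,\E_AZ .
$$
Jensen's inequality and Lemma \ref{L:main} give
$$
c_0d^2\le\frac{\E_A(Z\|J_A\|)}{\E_AZ}\le8\big(\log15+d\log81+n\delta/d\big).
$$
For large $d$ this forces $n\delta\ge c_0d^3/16$. The supposition is thus false for $\delta=\min\{1/2,\,c_0d^3/(32n)\}$.
\end{proof}

The bias is at most the mean error in trace distance. At a small constant accuracy, Theorem \ref{T:sep} therefore strengthens the $k^3$ lower bound for adaptive tomography \cite{Chen}: the same number of copies is needed even if only the mean of the estimate has to be accurate.

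\begin{thm}\label{T:fix}
For all $n\ge1$ and $k\ge3$,
$$
c\min\{1,\sqrt{k^3/n}\}\le B^{\rm fix}(n,k)\le\min\{1,\sqrt{k^3/n}\}.
$$
\end{thm}

\begin{proof}
The upper bound is (\ref{E:fixup}). For a fixed measurement, $u_i$ has the distribution $\<u,\rho u\>\mu_i(du)$, where $\int uu^*d\mu_i=I$. Let $\bar\mu$ be the average of the measures $\mu_i$. Its total mass is $k$.

\medskip
{\bf Large dimension.} Let $P$ be Haar random of rank $s$. For a unit vector $u$, the variable $y=|Pu|^2$ has the beta distribution with parameters $(s,d)$. For large $k$,
$$
\E y^{-1}=\frac{k-1}{s-1}\le3,\qquad\operatorname{Var}y^{-1}=\frac{(k-1)d}{(s-1)^2(s-2)}\le\frac Ck,\qquad\E y^{-3}\le C .
$$
In particular $\E(y^{-1}-4)_+\le C/k$. By Markov's inequality we can fix $P$ such that
$$
\int(y^{-1}-4)_+\,d\bar\mu\le C,\qquad\int y^{-3}d\bar\mu\le Ck .
$$
The first bound implies $\int y^{-1}uu^*d\bar\mu\le CI$.

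Suppose that $b(\rho)\le\delta/200$ for all $\rho$, and take $A$ from Lemma \ref{L:main} for this $P$. From $\rho_A\le R_A$ and $\<u,R_Au\>\ge y/s$ we get
$$
\|\E_AJ_A\|\le\frac{n\delta^2s}{d^2}\Big\|\int y^{-1}uu^*d\bar\mu\Big\|\le\frac{Cn\delta^2}{k}.
$$
The terms of $J_A$ are independent, so in the same way
$$
\E_A\Tr(J_A-\E_AJ_A)^2\le\sum_i\E_A|f_i|^8\le\frac{n\delta^4s^3}{d^4}\int y^{-3}d\bar\mu\le Cn\delta^4 .
$$
We have $Z^2\le Z$ and $\E_AZ\ge\delta/5$. The Schwarz inequality now gives
$$
c_0d^2\le\frac{\E_A(Z\|J_A\|)}{\E_AZ}\le C\Big(\frac{n\delta^2}k+\sqrt{n\delta^3}\Big).
$$
This is false for $\delta=c\min\{1,\sqrt{k^3/n}\}$ with a sufficiently small $c$.

\medskip
{\bf Bounded dimension.} It remains to show that $b:=\sup_\rho b(\rho)\ge c/\sqrt n$ whenever $k\ge3$. We use states on a three-dimensional subspace. The POVMs are compressed to this subspace before the refinement, so $\bar\mu$ has mass 3. Split the subspace by projections $P$ and $Q$ of rank 2 and 1. Put $Z=\Tr Q\Phi$ and
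$$
\rho_h=(1-h)P/2+hQ .
$$
Write $\E_h$ and $L_h$ for the expectation and the density at $\rho_h$. Then $|\E_hZ-h|\le b$. For $0<\delta\le1/6$ let
$$
p(u)=\<u,\rho_\delta u\>,\qquad z_i=\frac{\delta\,\<u_i,(Q-P/2)u_i\>}{p(u_i)} .
$$
We have $L_0L_{2\delta}=L_\delta^2\prod_i(1-z_i^2)$. So $L_\delta\le\sqrt{2L_0L_{2\delta}}$ on the event $\sum_iz_i^2\le1/2$.

Moreover $|z_i|\le\delta/p(u_i)$ and $p(u)\ge(y+\delta)/4$, where $y=|Pu|^2$. For a Haar random $P$, the variable $y$ has the density $2y$ on $[0,1]$. Hence we can fix $P$ such that $\int p^{-1}d\bar\mu\le C$ and $\int p^{-3}d\bar\mu\le C/\delta$. Then
$$
\E_\delta\sum_iz_i^2\le Cn\delta^2,\qquad\E_\delta\sum_iz_i^4\le Cn\delta^3 .
$$
Take $\delta=c/\sqrt n$ with a small $c$. By independence and Chebyshev's inequality, the event $\sum_iz_i^2>1/2$ has probability at most $\delta/2$ at $\rho_\delta$. Since $0\le Z\le1$, the Schwarz inequality yields
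$$
\delta-b\le\E_\delta Z\le\frac\delta2+\sqrt{2\,\E_0Z\;\E_{2\delta}Z}\le\frac\delta2+\sqrt{2b(2\delta+b)} .
$$
This implies $b\ge\delta/25$.
\end{proof}

The entrywise measurement of \cite{PHM} is fixed, so for $k\ge3$ the lower bound applies to every way of turning its data into a density matrix, including maximum likelihood. By Example \ref{X:unif}, the least squares projection of \cite{PHM} attains the optimal order when it is combined with the uniform POVM.

\section{The case of a qubit}

The restriction $k\ge3$ in Theorem \ref{T:fix} is necessary. For a qubit, a random list of settings is likely to contain one which is close enough to the setting that an adaptive scheme would choose.

\begin{prop}\label{P:qubit}
For all $n\ge1$ we have $c/n\le B^{\rm fix}(n,2)\le C/n$.
\end{prop}

\begin{proof}
The lower bound is contained in (\ref{E:col}). For the upper bound we may assume $n\ge3$. Let $\theta$ be the Bloch vector of the true state. On each copy we measure the spin along an independent uniformly random unit vector $a\in\mathbb R^3$, with result $\varepsilon=\pm1$. The vector $3\varepsilon a$ has mean $\theta$ and length 3.

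Form three groups of $N=\lfloor n/3\rfloor$ copies. Let $\theta'$ and $\theta''$ be the averages of $3\varepsilon a$ over the first two groups. Let $e$ be a unit vector with $\theta'=|\theta'|e$, and let $z$ be the component of $\theta''$ orthogonal to $e$. Then
$$
\E(z\mid e)=\theta-(\theta\cdot e)e,\qquad\E|z|^2\le\E|\theta''-\theta'|^2\le18/N .
$$
In the third group select the copy with the largest $|a\cdot e|$, and put $\varepsilon_*=\varepsilon\operatorname{sign}(a\cdot e)$ for this copy. The numbers $|a\cdot e|$ are independent and uniform on $[0,1]$. By rotational symmetry around $e$,
$$
\E(\varepsilon_*\mid e)=\frac N{N+1}\,\theta\cdot e .
$$
So $w=\varepsilon_*e+z$ satisfies $|\E w-\theta|\le1/N$ and $1\le|w|\le1+|z|^2/2$. The estimate is the pure state with Bloch vector $w/|w|$. The mean of this vector is within $10/N$ of $\theta$, hence the bias is at most $5/N$.
\end{proof}

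\section{Conclusion}

The bias forced by positivity has been determined, up to absolute constants, for every sample size, every dimension and each of the four classes of measurements. For $k\ge3$ and $\varepsilon$ below an absolute constant, a worst-case bias $\varepsilon$ costs about $k^2/\varepsilon$ copies with collective measurements. It costs about $k^3/\varepsilon$ copies with adaptive or separable measurements, and about $k^3/\varepsilon^2$ copies with fixed ones. Thus adaptivity improves the dependence on the accuracy, while entangled measurements improve the dependence on the dimension. For a qubit all four classes give the order $1/n$.

In the collective case the leading constant and the dependence on the rank have also been found. The corresponding refinements for single-copy measurements are not settled here.

\end{document}
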